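# Worst-Case Optimality of Monte Carlo among State-Blind Methods for Long Monotone Markov Chains

Claude

*Autonomous unpublished manuscript*

**Summary.** Lécot and Tuffin simulate $L$ paths of a Markov chain with quasi-Monte Carlo points and reorder the paths at each of the $n$ steps. We determine what can be achieved without looking at the states, by weighted averages over inputs chosen independently of the chain. Consider the worst-case mean square error over monotone chains in which each step inverts either $u$ or $1-u$. If $n\ge(\log L)^{2+\varepsilon}$, plain Monte Carlo is asymptotically optimal among these methods, including the constant. If $n\le(\log L)^{2-\varepsilon}$, it is not. For time homogeneous chains simulated by ordinary inversion, the lower bound remains valid for randomly shifted methods. It also holds there for all methods with nonnegative weights when $n\ge(\log L)^{14}$. Finally, for $n\ge3$ and $L\ge n^4$, the best deterministic error has order $n^{5/6}L^{-1/3}$, up to a factor $(\log n)^{2/3}$, and independent random points attain it.

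**Key words:** Markov Chains, Quasi-Monte Carlo, Lower Bounds, Noise Sensitivity

## 1 Introduction

This paper concerns the estimation of transient probabilities of Markov chains by simulation. We begin with some notation. A path of length $n$ is computed from an input $\mathbf x\in[0,1)^n$ by a recursion
$$Y_t=\varphi_t(Y_{t-1},x_t),\qquad 1\le t\le n .$$
The chain is *monotone* if each step preserves the order of the states, as in the usual single-server queues. If $f(\mathbf x)$ is the indicator of $\{Y_n\ge k\}$, the probability to be estimated is
$$If:=\int_{[0,1)^n}f(\mathbf x)\,d\mathbf x .$$
We call a method *state-blind* if its estimator is
$$Qf=\sum_{\ell=1}^{L}w_\ell f(\mathbf x_\ell),\tag{1}$$
where the points $\mathbf x_\ell$ and the real weights $w_\ell$ may have any joint distribution that does not depend on $f$. Its error on a class $\mathcal F$ is
$$e(Q,\mathcal F):=\sup_{f\in\mathcal F}\big(\mathbb E(Qf-If)^2\big)^{1/2}.$$

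The Monte Carlo (MC) method is state-blind, with $e^2\le1/(4L)$ for indicators. So are quasi-Monte Carlo (QMC) rules applied directly in dimension $n$, whether randomized or not. Further examples are the mixed and scrambled strategies of Spanier [Spa95], Latin supercube sampling [Owe98], and any fixed path construction such as the Brownian bridge.

The method of Lécot and Tuffin [LT04] is not of this kind, because it sorts the states before assigning the next inputs. On monotone chains its deterministic error is $O(nL^{-1/2})$. A stratified version of its randomization, Array-RQMC, has variance of order $L^{-3/2}$ [LLT08]; see [GC15, HO26] for later developments. Lécot and Tuffin argue that QMC is ineffective when applied directly to long paths, and they leave open a systematic comparison with the scrambled strategy. The underlying question is whether a better point set could make the sorting unnecessary.

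We answer this question in the worst-case sense, for all methods of the form (1). On the class of monotone chains defined in Section 2, the comparison is as follows. The last column contains the known bounds.

| Criterion | Range | Best state-blind method | Reordering |
|---|---|---|---|
| Mean square error | $n\ge(\log L)^{2+\varepsilon}$ | $(1+o(1))/(4L)$ | $\le n/(2L^{3/2})$ |
| Mean square error | $n\le(\log L)^{2-\varepsilon}$ | $o(1/L)$ | $\le n/(2L^{3/2})$ |
| Deterministic error | $n\ge3$, $L\ge n^4$ | order $n^{5/6}L^{-1/3}$, up to $(\log n)^{2/3}$ | $\le 2nL^{-1/2}$ |

Thus reordering gains a power of $L$ over MC when $(\log L)^{2+\varepsilon}\le n\le L^{1/2-\varepsilon}$, while no state-blind method gains even a constant factor. This does not exclude gains on particular models; bounds uniform in the number of steps are known, for instance, for certain diffusions [ODY26].

Earlier lower bounds concern much larger classes. MC is asymptotically optimal for bounded functions [Mat95]. General monotone functions of $n$ variables have deterministic rate $L^{-1/n}$ [Pap93] and suffer from the curse of dimensionality [HNW11]. These results do not apply to monotone chains, which [LT04] shows to be tractable.

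Our hard chains are built from familiar noise-sensitive Boolean functions [BKS99]: recursive majorities [MO03], tribes [BL85], and Valiant's formulas [Val84]. Noise sensitivity alone is not enough, since two antithetic points integrate a recursive majority exactly. The main new step, Lemma 3, produces a monotone chain whose covariance kernel is a nonnegative mixture of kernels of completely random functions. The upper bounds adapt the Fourier argument of [BT96, Kun19], the sandwiching argument of [MZ13], and the chaining method of [Dud82].

Section 2 defines the classes of chains and recalls the bounds for reordering. Section 3 establishes the threshold $(\log L)^2$. Section 4 treats arbitrary nonnegative weights for time homogeneous chains simulated by inversion. Section 5 deals with deterministic errors, and Section 6 concludes.

## 2 The Methods

A *monotone recursion* of length $n$ consists of finite totally ordered sets $E_0=\{Y_0\},E_1,\dots,E_n$ and maps $\varphi_t:E_{t-1}\times[0,1)\to E_t$ with two properties.

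- The map $\varphi_t(y,u)$ is nondecreasing in $y$.
- For each $t$, the maps $u\mapsto\varphi_t(y,u)$ are all nondecreasing or all nonincreasing.

Its *output* is $f(\mathbf x)=1_{\{Y_n\in U\}}$, where $U$ is an upper set of $E_n$, possibly empty or full. Let $\mathcal M_n$ be the class of these outputs. We write $v_t(y)$ for the probability of output 1, given $Y_t=y$, when the later inputs are independent and uniform. This function is nondecreasing.

We call the recursion *increasing* if all maps $u\mapsto\varphi_t(y,u)$ are nondecreasing and right-continuous. The outputs of increasing recursions form a class $\mathcal H_n\subset\mathcal M_n$.

The class $\mathcal H_n$ is exactly the class obtained by simulating finite, time homogeneous, stochastically monotone chains by inversion. Indeed, inversion gives an increasing recursion. Conversely, place $E_0,\dots,E_n$ one above the other, and send $E_n$ to an additional absorbing top state. These chains satisfy the hypothesis of [LT04, Proposition 1].

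Since steps may be idle, a lower bound for length $n$ also holds for every greater length.

For reordering, let $L=h^2$ and divide $[0,1)^2$ into $L$ equal squares. Start with $L$ copies of $Y_0$. Step $t$ has two parts.

- Sort the current states, so that $y_0\le\dots\le y_{L-1}$.
- Choose a point $(a,u)$ in each square, and take the values $\varphi_t(y_{\lfloor La\rfloor},u)$ as the new states.

The estimate is the fraction of final states in $U$. The following lemma is essentially contained in [LT04, LLT08]. We include the proof to fix the constants for our class.

**Lemma 1** *For $f\in\mathcal M_n$, the error of reordering is at most $2nL^{-1/2}$. If all points are independent and uniform in their squares, the mean square error is at most $n/(2L^{3/2})$.*

*Proof.* The error is the sum over $t$ of the quadrature errors for the functions $(a,u)\mapsto v_t(\varphi_t(y_{\lfloor La\rfloor},u))$. Each function takes values in $[0,1]$ and is monotone in both variables. Its oscillations therefore sum to at most 1 along each of the $2h-1$ suitably oriented diagonals of squares. One step thus contributes at most $2h/L$. In the randomized case the contributions are martingale differences, with variance at most $2h/(4L^2)$. □

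All our hard chains, except the one in Proposition 1, use the following construction.

**Lemma 2** *Split the inputs into consecutive blocks $1,\dots,m$. For each block $b$ and integer $s$, let $g_{b,s}$ be the output of an increasing recursion on that block. Put $S_0=0$ and $S_b=S_{b-1}+g_{b,S_{b-1}}$. Then $1_{\{S_m\ge k\}}\in\mathcal H_n$ for every $k$.*

*Proof.* Inside block $b$, use the state $(s,y)$, where $s=S_{b-1}$ and $y$ is the state of the inner recursion. Order these pairs lexicographically. At the end of the block, replace $(s,y)$ by $s+1_{\{y\in U\}}$. This map is nondecreasing, because $s<s'$ implies $s+1\le s'$. □

Let $d(\mathbf x)\in\{0,1\}^n$ be the vector of first binary digits of $\mathbf x$. A *threshold formula* is a Boolean formula that reads each variable at most once, in the natural order, and whose gates compare the sum of their inputs with a constant. AND, OR and majority are such gates. By Lemma 2, $F(d(\mathbf x))$ belongs to $\mathcal H_n$ for every threshold formula $F$.

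We shall use one fact about branching processes [AN72]. If a Galton–Watson process $(Z_j)$ has bounded offspring with mean $\mu>1$, then $Z_j/\mu^j$ converges almost surely, and the limit is almost surely positive on survival.

The letters $c,C$ denote positive absolute constants.

## 3 Mean Square Error

### 3.1 Short paths

We first note that reordering has a better exponent than every state-blind method for each fixed $n\ge5$.

**Proposition 1** *Every state-blind method satisfies $e(Q,\mathcal H_n)\ge1/(10nH\sqrt L)$, where $H=\lceil(2L)^{1/n}\rceil$.*

*Proof.* Take independent fair bits $z_{t,i}$, and put
$$Y_n=\sum_{t=1}^n\big(2\lfloor Hx_t\rfloor+z_{t,\lfloor Hx_t\rfloor}\big),\qquad g=(-1)^{Y_n}.$$
The function $g$ is a linear combination of the functions $1_{\{Y_n\ge k\}}\in\mathcal H_n$, with total absolute coefficient at most $4nH$.

Divide the cube into $H^n$ equal cells. Then $\mathbb E_zg(\mathbf x)g(\mathbf y)$ is 1 if $\mathbf x$ and $\mathbf y$ share a cell, and 0 otherwise. Let $W_c$ be the weight in cell $c$, and let $W=\sum w_\ell$. Keeping $L$ cells that contain all the points, we get
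$$\mathbb E_z(Qg-Ig)^2=\sum_c(W_c-H^{-n})^2\ge(W-LH^{-n})^2/L .$$
Write $e=e(Q,\mathcal H_n)$. The constant function gives $\mathbb E(W-1)^2\le e^2$. Hence $4nHe\ge(1/2-e)/\sqrt L$, which implies the claim. □

Some improvement over MC is nevertheless possible until $n$ is nearly $(\log L)^2$.

**Proposition 2** *For $L\ge16$ there is an unbiased state-blind method, with equal weights on at most $L$ points, such that*
$$e(Q,\mathcal M_n)^2\le\frac CL\,\frac{\sqrt n\,(\log\log L)^{3/2}}{\log L}.$$

*Proof.* Let $q=\lfloor\log_2L\rfloor$. We may assume that $q$ is large and $n\le q^2$, since otherwise MC suffices. Put $b=\lceil3\log_2q\rceil$, $N=nb$ and $k=\lfloor(q-1)/\log_2N\rfloor$.

Let $g$ be the conditional expectation of $f$ given the first $b$ digits of each coordinate. Since $f$ is monotone in each coordinate, it is nonconstant on at most one cell in each suitably oriented diagonal of cells. Thus $\|f-g\|_2^2\le n2^{-b}\le1/q$.

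The function $g$ takes values in $[0,1]$ and is monotone in each of its $N$ digits. Its half-difference in digit $i$ therefore has constant sign and modulus at most $1/2$. In terms of Walsh coefficients,
$$\sum_S|S|\,\hat g(S)^2\le\frac12\sum_{i=1}^N|\hat g(\{i\})|\le\frac{\sqrt N}4 .\tag{2}$$

Choose a uniform $N\times q$ matrix $A$ over $\mathbb F_2$, conditioned on $1_S^{\mathsf T}A\ne0$ for all $S$ with $1\le|S|\le k$. The conditioning event has probability at least $1-N^k2^{-q}\ge1/2$. Use the $2^q$ digit vectors $A\ell\oplus z$, $\ell\in\mathbb F_2^q$, where $z$ is uniform, and fill in all other digits independently.

Every point is uniform. By (2), the variance is
$$2^{-q}\|f-g\|_2^2+\sum_{|S|>k}\hat g(S)^2\,\mathbb P[1_S^{\mathsf T}A=0]\le2^{-q}\Big(\frac1q+\frac{\sqrt N}{2k}\Big).\qquad\square$$

### 3.2 A hard chain

Let $F:\{0,1\}^n\to\{0,1\}$ have mean $p_F$. With $z$ uniform, define
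$$C_F(v):=\mathbb E\,F(z)F(z\oplus v)-p_F^2 .$$
For a set $R$ of coordinates, let $e_R(v)$ be the indicator that $v$ vanishes on $R$. Up to a factor, $e_R-2^{-|R|}$ is the covariance kernel of a completely random function of the coordinates in $R$, after its integral has been subtracted.

**Lemma 3** *Let $\varepsilon,\eta>0$. For all sufficiently large $k$ there is a threshold formula $F$ with at most $k^{2+\varepsilon}$ variables such that $p_F\ge1/4$ and*
$$C_F=\sum_{R\ne\emptyset}b_R\,(e_R-2^{-|R|}),\qquad b_R\ge0,\qquad\sum_{|R|\ge k}b_R\ge\frac14-\eta .\tag{3}$$

*Proof.* **The majority gate.** Let $a\ge3$ be odd. Expand majority as
$$\mathrm{Maj}(\xi_1,\dots,\xi_a)=\sum_{S}\beta_{|S|}(p)\prod_{i\in S}(\xi_i-p).$$
Here $\beta_0(p)$ is the mean of the majority of $a$ independent Bernoulli($p$) variables, and $\beta_s=\frac{(a-s)!}{a!}\beta_0^{(s)}$. Since
$$\beta_0'(p)=a\binom{a-1}{(a-1)/2}\big(p(1-p)\big)^{(a-1)/2},$$
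none of the polynomials $\beta_1,\dots,\beta_a$ is identically zero. Also, $\beta_0(p)<p$ for $0<p<1/2$.

Put $\mu=\beta_0'(1/2)$. The usual bounds on central binomial coefficients give
$$\mu\ge\sqrt{a/2},\qquad a\beta_1(p)^2\le\mu^2/a\le3/4 .\tag{4}$$
By Parseval's identity, the numbers
$$\pi_s=\binom as\beta_s(1/2)^2\,4^{1-s},\qquad1\le s\le a,$$
form a probability distribution. Its mean is the expected number of pivotal inputs, namely $\mu$.

Fix $a$ so large that $\mu>2$ and $\log a/\log(\mu/2)<2+\varepsilon$. Consider the Galton–Watson process $(Z_j)$, with $Z_0=1$, whose offspring number is 0 with probability $\theta$ and has law $\pi$ otherwise. Its extinction probability tends to 0 with $\theta$, because $\pi$ has no mass at 0 and has mean greater than 1. Fix $\theta\in(0,1/2)$ for which this probability is less than $\eta$.

Next choose $p<1/2$ close to $1/2$, with $\beta_s(p)\ne0$ for all $s$. Finally choose $\delta=2^{-r}$ small. The required closeness and smallness are specified below and do not depend on $k$.

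**The formulas.** Start from $H_0=0$, and define
$$F_j=H_j\vee A_1\vee\dots\vee A_{M_j},\qquad H_{j+1}=\mathrm{Maj}\big(F_j^{(1)},\dots,F_j^{(a)}\big).$$
Each $A_i$ is the AND of $r$ new variables, and the copies $F_j^{(i)}$ use disjoint variables. The integer $M_j$ is the smallest for which the mean $p_j$ of $F_j$ is at least $p$.

For small $\delta$ we have $\beta_0(p+\delta)<p$. By induction, $p_j\in[p,p+\delta]$ and $M_j\le1/\delta$. Consequently $F_j$ has at most $2a^jr/\delta$ variables.

**Positivity.** We claim that
$$G_j:=C_{F_j}+\kappa_j\ \text{ is a nonnegative combination of the }e_R,\ R\neq\emptyset,\tag{5}$$
for some $\kappa_j\in[0,5\delta]$. Suppose that this holds for $j$. Independence of the copies gives
$$C_{H_{j+1}}=\sum_{S\ne\emptyset}\beta_{|S|}(p_j)^2\prod_{i\in S}\big(G_j^{(i)}-\kappa_j\big)=\sum_T\gamma_{|T|}\prod_{i\in T}G_j^{(i)},\tag{6}$$
where
$$\gamma_t=\sum_{s\ge\max(t,1)}\binom{a-t}{s-t}\beta_s(p_j)^2(-\kappa_j)^{s-t}.$$
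For $t\ge1$ we have $\gamma_t=\beta_t(p)^2+O(\delta)$, which is positive for small $\delta$. Moreover, (4) gives
$$\gamma_0=-\kappa_j\big(a\beta_1(p_j)^2+O(\delta)\big)\in[-4\delta,0].$$
The implied constants depend only on $a$.

Write $\bar h=1-\beta_0(p_j)$ and $M=M_{j+1}$, and let $R_i$ be the set of variables of $A_i$. Since $1-F_{j+1}=(1-H_{j+1})\prod_i(1-A_i)$,
$$C_{F_{j+1}}+\bar h^2(1-\delta)^{2M}=\big(C_{H_{j+1}}+\bar h^2\big)\prod_{i=1}^M(1-2\delta+\delta e_{R_i}).\tag{7}$$
Insert (6) and use $e_Re_{R'}=e_{R\cup R'}$. All coefficients on the right are nonnegative, and the constant term is $(\bar h^2+\gamma_0)(1-2\delta)^M$. Hence (5) holds for $j+1$, with
$$0\le\kappa_{j+1}=\bar h^2\big((1-\delta)^{2M}-(1-2\delta)^M\big)-\gamma_0(1-2\delta)^M\le M\delta^2+4\delta\le5\delta .$$
The same calculation with $C_{H_0}=0$ and $\bar h=1$ proves the case $j=0$.

Write $G_j=\sum b_Re_R$. Since $C_{F_j}(v)$ averages to zero over $v$, we have $\kappa_j=\sum b_R2^{-|R|}$. This gives the representation in (3).

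**The size of $R$.** Let $\mathsf R_j$ be a random set with law $b_R/G_j(0)$, where $G_j(0)=p_j(1-p_j)+\kappa_j$. By (6) and (7), $\mathsf R_{j+1}$ can be generated as follows. Choose a set $T$ of copies, take an independent copy of $\mathsf R_j$ in each, and add some of the sets $R_i$. For $t\ge1$,
$$\mathbb P[|T|=t]=\binom at\,\gamma_t\,\frac{G_j(0)^t}{G_{j+1}(0)}\,\frac{1-p_{j+1}}{1-\beta_0(p_j)} .$$
As $\delta\to0$ and then $p\to1/2$, this tends to $\pi_t$, uniformly in $j$. We choose $p$ and $\delta$ so that it is at least $(1-\theta)\pi_t$ for all $t$ and $j$. We also require $p\ge1/4$ and $G_j(0)\ge1/4-\eta/2$.

Since $|\mathsf R_0|\ge1$, the size $|\mathsf R_j|$ stochastically dominates $Z_j$. The offspring mean of $(Z_j)$ exceeds $\mu/2$. Therefore
$$\mathbb P\big[|\mathsf R_j|\ge(\mu/2)^j\big]\ge1-\eta$$
for large $j$. Take $F=F_j$ with $j=\lceil\log k/\log(\mu/2)\rceil$. The last inequality in (3) follows, and our choice of $a$ gives the bound on the number of variables. □

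### 3.3 Long paths

**Theorem 1** *Let $\varepsilon>0$, and let the infimum below run over all state-blind methods with $L$ points and real weights. As $L\to\infty$,*
$$4L\inf_Qe(Q,\mathcal M_n)^2\longrightarrow\begin{cases}1&\text{uniformly for }n\ge(\log L)^{2+\varepsilon},\\[2pt]0&\text{uniformly for }n\le(\log L)^{2-\varepsilon}.\end{cases}$$

*Proof.* The second case follows from Proposition 2. In the first case, MC gives the upper bound.

For the lower bound, apply Lemma 3 with $\varepsilon/2$, a small $\eta$, and $k=\lceil2\log_2L\rceil$. For $z\in\{0,1\}^n$ put
$$f_z(\mathbf x)=F(d(\mathbf x)\oplus z).$$
Flipping a digit only reverses the direction in which one step depends on its input. Thus $f_z\in\mathcal M_n$, and $If_z=p_F$.

Fix the points and weights, and let $W=\sum w_\ell$. For a set $R$, group the points according to their first digits on $R$. There are at most $\min(L,2^{|R|})$ groups. By the Cauchy–Schwarz inequality,
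$$\sum_{\ell,\ell'}w_\ell w_{\ell'}\,e_R\big(d(\mathbf x_\ell)\oplus d(\mathbf x_{\ell'})\big)=\sum_{\text{groups}}\Big(\sum_{\ell\in\text{group}}w_\ell\Big)^2\ge\frac{W^2}{\min(L,2^{|R|})}.$$
Every term of (3) therefore makes a nonnegative contribution. Keeping those with $|R|\ge k$, we obtain, for uniform $z$,
$$\mathbb E_z(Qf_z-p_F)^2\ge\alpha W^2+p_F^2(W-1)^2\ge\frac{\alpha p_F^2}{\alpha+p_F^2},\qquad\alpha=\Big(\frac14-\eta\Big)\Big(\frac1L-\frac1{L^2}\Big).$$
Now average over the points and weights. For some $z$, the mean square error is at least $(1/4-\eta-o(1))/L$. Since $\eta$ is arbitrary, the result follows. □

Call a method *shift invariant* if the joint law of $(w_\ell,d(\mathbf x_\ell)\oplus z)_{\ell\le L}$ is the same for all $z$. This covers every point set randomized by a uniform shift modulo 1, a binary digital shift, or binary nested scrambling. It also covers Latin hypercube sampling and the method of Proposition 2.

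**Corollary 1** *Let $\varepsilon,\eta>0$, let $L$ be sufficiently large, and let $n\ge(\log L)^{2+\varepsilon}$. There is a single $f\in\mathcal H_n$ on which every shift invariant state-blind method has mean square error at least $(1-\eta)/(4L)$.*

*Proof.* For such a method, all the functions $f_z$ have the same mean square error, and $f_0\in\mathcal H_n$. □

## 4 Time Homogeneous Chains

On $\mathcal H_n$, shift invariance can be replaced by nonnegativity of the weights, at the price of a larger power of $\log L$. In particular, the next result covers every equal-weight method.

**Theorem 2** *As $L\to\infty$, uniformly over $n\ge(\log L)^{14}$ and over state-blind methods with nonnegative weights,*
$$e(Q,\mathcal H_n)^2\ge\frac{1-o(1)}{4L}.$$

*Proof.* Write $e=e(Q,\mathcal H_n)$. We may assume that $e^2\le1/L$. Fix a small $\eta>0$, and put
$$p=(\sqrt5-1)/2,\qquad k=\lceil2\log_2L\rceil,\qquad K=(\log L)^{1.02}.$$

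**An outer formula.** We identify a Boolean function $F$ with its multilinear extension, and write $\partial_SF$ for its mixed derivatives. Under independent Bernoulli($p$) inputs, its *spectral sample* is a nonempty set $S$ chosen with probability proportional to
$$(\partial_SF(p,\dots,p))^2\,(p(1-p))^{|S|}.$$

The gate $(\xi_1\wedge\xi_2)\vee(\xi_3\wedge\xi_4)$ has mean $p$. The mean size of its spectral sample is its expected number of pivotal inputs, which is $4p^2>3/2$. Iterate this gate $j$ times on disjoint variables. Substituting the orthogonal expansions into one another shows that the size of the resulting spectral sample is the $j$th generation of a Galton–Watson process. This process cannot die out, so the size is at least $(3/2)^j$ with probability tending to 1.

Take $j=\lceil\log K/\log(3/2)\rceil$. Combine a number of copies depending only on $\eta$ by an OR of ANDs, so that the mean $\bar p$ satisfies $\bar p(1-\bar p)\ge1/4-\eta$. For large $L$, the resulting formula $F$ has $m=O(4^j)\le(\log L)^{3.5}$ variables. Its spectral sample has size at least $K$ with probability $1-o(1)$.

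Each derivative $\partial_SF$ has constant sign on $[0,1]^m$. This follows by induction, since an AND gate multiplies functions of disjoint variables and an OR gate multiplies their complements.

**A random chain.** Split $m^4\le n$ coordinates into $m$ blocks of size $B=m^3$. Let the $z_t$ be independent Bernoulli($\zeta$) variables, where $(1-\zeta/2)^B=1-p$. Define
$$\xi_i(\mathbf x)=\bigvee_{t\in\text{block }i}\big(z_t\wedge d_t(\mathbf x)\big),\qquad f_z=F(\xi_1,\dots,\xi_m).$$
By Lemma 2, $f_z\in\mathcal H_n$ for every $z$.

Let $N_i(\mathbf x)$ be the number of first digits equal to 1 in block $i$, and put
$$p_i(\mathbf x):=\mathbb E_z\xi_i(\mathbf x)=1-(1-\zeta)^{N_i(\mathbf x)}.$$
Then $Ip_i=p$. Expand
$$f_z(\mathbf x)=\sum_S\partial_SF\big(p_1(\mathbf x),\dots,p_m(\mathbf x)\big)\prod_{i\in S}\big(\xi_i(\mathbf x)-p_i(\mathbf x)\big),\tag{8}$$
and let $g_z$ be the sum of the terms with $|S|\ge k$. Terms with different $S$ are orthogonal in $z$, even when evaluated at different points. Hence
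$$e\ge\big(\mathbb E(Qg_z)^2\big)^{1/2}-\big(\mathbb E(Ig_z)^2\big)^{1/2}.\tag{9}$$

Using $1-p=p^2$, we find
$$\mathbb E(1-I\xi_i)^2=(1-3\zeta/4)^B\le(1-p)^{3/2}=p^3 .$$
It follows that $\operatorname{Var}(I\xi_i)\le p^3(1-p)\le p(1-p)/2$. Integrating (8) block by block and applying Parseval's identity gives
$$\mathbb E(Ig_z)^2=\sum_{|S|\ge k}(\partial_SF(p,\dots,p))^2\operatorname{Var}(I\xi_1)^{|S|}\le2^{-k}\le L^{-2}.\tag{10}$$

For any $\mathbf x,\mathbf y$, the variables $\xi_i(\mathbf x)$ and $\xi_i(\mathbf y)$ are ORs of subsets of the same independent bits, so their covariance is nonnegative. The derivatives of $F$ have constant sign, and therefore $\mathbb E_zg_z(\mathbf x)g_z(\mathbf y)\ge0$. Since the weights are nonnegative,
$$\mathbb E_z(Qg_z)^2\ge\sum_\ell w_\ell^2\,\mathbb E_zg_z(\mathbf x_\ell)^2 .\tag{11}$$

**Typical points.** Call $\mathbf x$ typical if $|N_i(\mathbf x)-B/2|\le B^{3/5}$ for all $i$. For such a point,
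$$\sum_i|p_i(\mathbf x)-p|=O(mB^{-2/5})=o(1).\tag{12}$$

Let $\theta=1-(kK)^{-1/2}$, so that $\theta^k\to1$ and $\theta^K\to0$. Let $\Sigma$ be the sum of the second moments of the terms in (8), weighted by $\theta^{|S|}$. Then $\Sigma=\mathbb EF(\xi)F(\xi')$, where $\xi'$ is obtained by resampling each coordinate of $\xi$ with probability $1-\theta$.

By coupling and (12), replacing all $p_i(\mathbf x)$ by $p$ changes $\Sigma$ and $\mathbb EF(\xi)$ by $o(1)$. The size of the spectral sample then gives $\Sigma=\bar p^2+o(1)$. Thus, uniformly over typical points,
$$\mathbb E_zg_z(\mathbf x)^2\ge\mathbb EF(\xi)-\theta^{-k}\Sigma\ge\frac14-\eta-o(1).\tag{13}$$

Let $W'$ be the total weight of the typical points. The constant 1 and all functions $1_{\{N_i\ge s\}}$ belong to $\mathcal H_n$. A union bound and Hoeffding's inequality give
$$\mathbb EW'\ge1-2m\exp(-2B^{1/5})-(3m+1)e=1-o(1).$$
The sum of $w_\ell^2$ over typical points is at least $W'^2/L$. Combining this with (9), (10), (11) and (13), we get $e^2\ge(1/4-\eta-o(1))/L$. □

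## 5 Deterministic Error

We now look for one point set that is accurate for all monotone chains at once. The next lemma refines the sandwiching construction of [MZ13] by also rounding the inputs, at a cost controlled by a martingale variance.

**Lemma 4** *Let $n\ge2$ and $A=Cn^{5/2}(\log n)^2$, with $C$ sufficiently large. For each $\varepsilon\in(0,1]$ there is a family of at most $\exp(A/\varepsilon^2)$ indicators with the following property. Every $f\in\mathcal M_n$ lies between two members $f^-\le f\le f^+$ such that $I(f^+-f^-)\le\varepsilon$.*

*Proof.* Put $K=\lceil4n/\varepsilon\rceil$, $M=\lceil12\sqrt n/\varepsilon\rceil$ and $r=\lceil\log_2n\rceil+1$. Cut $[0,1)$ at the points $2^{-i}$ and $1-2^{-i}$, for $1\le i\le r$. Divide each of the $2r$ pieces into $M$ equal intervals $J$.

Let $\psi:[0,1)\to[0,1]$ be monotone, with variance $\sigma^2$. Then
$$\sum_J|J|\operatorname{osc}_J\psi\le\frac{2\sigma+1/n}M .\tag{14}$$
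Indeed, the two end pieces together contribute at most $1/(nM)$. A piece $[u,2u)$ contributes at most
$$\frac uM\,|\psi(u)-\psi(1/2)|\le\frac2M\int_{u/2}^u|\psi-\psi(1/2)|,$$
and the pieces on the right are treated symmetrically. Since $\psi(1/2)$ is a median, $\int|\psi-\psi(1/2)|\le\sigma$. This proves (14).

Group the states of $E_t$ according to $\lfloor Kv_t(y)\rfloor$. Put $Y_0^+=Y_0$. If $x_t\in J$, let $Y_t^+$ be the largest state in the group of $\max_{u\in J}\varphi_t(Y_{t-1}^+,u)$. Then $Y_t^+\ge Y_t$, so the corresponding output satisfies $f^+\ge f$.

For independent uniform inputs, put
$$V_t=v_t(Y_t^+),\qquad V_t'=v_t(\varphi_t(Y_{t-1}^+,x_t)).$$
Given the past, $V_t'$ has mean $V_{t-1}$; denote its conditional variance by $\sigma_t^2$. Since $0\le V_t'\le V_t\le1$,
$$\mathbb EV_t^2\ge\mathbb EV_{t-1}^2+\mathbb E\sigma_t^2 .$$
Hence $\sum_t\mathbb E\sigma_t^2\le1$, and so $\sum_t\mathbb E\sigma_t\le\sqrt n$. By (14),
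$$I(f^+-f)=\sum_t\mathbb E(V_t-V_t')\le\frac nK+\frac{3\sqrt n}M\le\frac\varepsilon2 .$$
Applying the same construction to $1-f$, with all state orders reversed, gives $f^-$.

Each of these functions is specified by an initial group and at most $n(K+1)$ monotone maps from $2rM$ intervals to $K+1$ groups. There are at most $2\binom{K+2rM}{2rM}$ such maps. Since $K/M\le\sqrt n$, the logarithm of the total number of functions is $O(nKMr^2)$. □

**Theorem 3** *(i) Let $n\ge2$. With probability at least $1/2$, the equal-weight rule on $L$ independent uniform points satisfies*
$$\sup_{f\in\mathcal M_n}|Qf-If|\le C\,n^{5/6}(\log n)^{2/3}L^{-1/3}.$$

*(ii) Let $n\ge3$ and $L\ge n^4$. For any $L$ points there are $f,f'\in\mathcal H_n$ that agree at all these points and satisfy*
$$If'-If\ge c\,n^{5/6}L^{-1/3}.$$
*Every estimate based on the outputs at these points therefore errs by at least half this amount on $f$ or $f'$.*

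*Proof.* (i) We may assume that $L\ge8A$. Let $f_j^+$ be given by Lemma 4 with $\varepsilon=2^{-j}$, and put $f_0^+=1$. For any $j_0\ge1$,
$$(Q-I)f\le2^{-j_0}+\sum_{j=1}^{j_0}(Q-I)(f_j^+-f_{j-1}^+).$$
At level $j$ there are at most $\exp(2A4^j)$ differences. Each is bounded by 1 and has second moment at most $3\cdot2^{-j}$.

By Bernstein's inequality and a union bound, all their errors are at most
$$C\big(\sqrt{A2^j/L}+A4^j/L\big),$$
except with probability $2\exp(-A4^j)$. The functions $f_j^-$, with $f_0^-=0$, bound $(I-Q)f$ in the same way. Sum over $j$, and choose $2^{j_0}$ within a factor 2 of $(L/A)^{1/3}$. The resulting bound is $C(A/L)^{1/3}$, and the failure probabilities sum to less than $1/2$.

(ii) Use $m=\lfloor n/3\rfloor$ blocks of three coordinates, and let $h\ge4m$ be an integer. In block $b$, let $c_b(\mathbf x)\in\{0,\dots,h-1\}^3$ be the cell given by the three values $\lfloor hx_t\rfloor$. Let $\sigma_b(\mathbf x)$ be their sum.

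Choose independent levels $\tau_b$, uniform on $\{h-1,\dots,2h-2\}$. Say that block $b$ is *tied* if $\sigma_b=\tau_b$. For uniform $\mathbf x$ and any of these levels, counting cells gives
$$\frac1{2h}\le\mathbb P[\sigma_b=\tau_b]\le\frac1h,\qquad\frac17\le\mathbb P[\sigma_b>\tau_b]\le\frac67 .\tag{15}$$

Let $N(\mathbf x)$ count the blocks with $\sigma_b>\tau_b$, and let $T(\mathbf x)$ count the tied blocks. Given the levels, choose $k$ uniformly from a window of $\omega=\lceil5\sqrt m\rceil$ consecutive integers. The window is chosen to contain all integers within $\sqrt m+1$ of $1+IN$.

For a set $\Gamma$ of triples, define a counter starting at $S_0=0$. It increases by one in block $b$ if $\sigma_b>\tau_b$, or if the block is tied and $(b,S_{b-1},c_b)\in\Gamma$. Put $f_\Gamma=1_{\{S_m\ge k\}}$.

The tied cells form an antichain, so each increment is a nondecreasing indicator of $c_b$. Any such indicator is the output of an increasing recursion of length three. The first state is the first cell coordinate, the second state is the number of accepted values of the third coordinate, and the last step makes the comparison. By Lemma 2, $f_\Gamma\in\mathcal H_n$.

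Call a given point *sensitive* if $N<k\le N+T$ there. At any other point the output does not depend on $\Gamma$. For each sensitive point, *freeze* the $T$ triples that it meets in tied blocks when $\Gamma=\emptyset$. Now let $\Gamma$ consist of all triples that are not frozen. Then $f_\Gamma=f_\emptyset$ at all the given points.

For a fixed point, the blocks are tied independently, each with probability at most $1/h$. Thus $\mathbb ET^2\le2m/h$. Given the levels, the point is sensitive with probability at most $T/\omega$. Hence
$$\mathbb E[\text{number of frozen triples}]\le\frac{2Lm}{h\omega}.\tag{16}$$

Call block $b$ *central* if $\min(b,m-b+1)\ge m/4$. At least $m/2$ blocks are central. Let $\Omega$ be the set of inputs for which exactly one block is tied, that block is central, and $N=k-1$.

Given a tie in block $b$, another tie has probability at most $m/h\le1/4$. By Chebyshev's inequality, $N+1$ falls outside the window with probability at most $1/4$. Therefore
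$$\mathbb E\operatorname{vol}(\Omega)\ge\frac m2\cdot\frac1{2h}\cdot\frac12\cdot\frac1\omega=\frac m{8h\omega}.\tag{17}$$

On $\Omega$ we have $f_\Gamma-f_\emptyset=1$, unless the triple of the tied block is frozen. Prescribing that triple fixes the cell, the count before the block, and the count after it. By (15), a count over $l$ blocks has atoms of size at most $C/\sqrt{l+1}$. One frozen triple thus removes volume at most $C_1/(mh^3)$ from $\Omega$, where $C_1$ is absolute.

Since $f_\Gamma\ge f_\emptyset$ everywhere, (16) and (17) give
$$\mathbb E\,I(f_\Gamma-f_\emptyset)\ge\frac m{h\omega}\Big(\frac18-\frac{2C_1L}{mh^3}\Big).$$
Take $h=\lceil C_2(L/m)^{1/3}\rceil$, with $C_2\ge4$ and $C_2^3\ge32C_1$. The assumption $L\ge n^4$ ensures that $h\ge4m$. The right side is then at least $cm^{5/6}L^{-1/3}$, and some choice of the levels and of $k$ attains this bound. □

## 6 Conclusions

We have shown that the worst-case gain from reordering cannot be reproduced by any choice of points and weights made in advance. On $\mathcal M_n$, the possible gain in mean square error over MC disappears at path length $(\log L)^{2+o(1)}$. The optimal deterministic state-blind exponent is $1/3$ for every fixed $n\ge3$, whereas reordering attains $1/2$. The hard chains depend on $L$, so these results do not predict the behavior on a particular queueing model.

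Two gaps remain. We do not know whether the exponent 14 in Theorem 2 can be lowered to $2+\varepsilon$, as it can for shift invariant methods. In Theorem 3, the factor $(\log n)^{2/3}$ and the range $L<n^4$ are unresolved. It would also be useful to have explicit point sets attaining the bound of Theorem 3(i).
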